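\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb E}
\newcommand{\im}{\mathrm i}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\method}{\textsc{LACE}}

\title{A Short Proof of the Local Efficiency Gain\\ from Cheap Auxiliary Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One local $R^2$ determines what cheap signals are worth in conditional
evaluation. Zhang, Lyu, Kang, and Zhou (2026) proved that their estimator
\method{} is asymptotically normal and improves on the gold-label smoother by
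the factor $1/\{1-(1-\pi_0)R^2(z)\}$, where $\pi_0$ is the limiting labeled
fraction. We give a simpler, self-contained proof. The idea is to carry each
denominator along with its numerator. The estimation error is then an exact
function of the fitted coefficient and two independent sums of i.i.d.\ vectors,
and one Taylor expansion for a single item gives the limits of both sums. The
proof needs no ratio linearization, overlap covariance, oracle comparison, or
finite-population variance formula, and it treats continuous and grouped
profiles together. We obtain the full theorem, including singular signal
covariances and $\pi_0=1$. Adaptivity, oracle optimality, and a gain formula for
the realized-pool target follow as corollaries.
\end{abstract}

\section{Introduction}

Knowing where a language model fails takes many more labels than knowing how
often it fails. If $Y$ records correctness on an item and $Z$ records an
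attribute such as difficulty, the profile $\theta(z)=\E(Y\mid Z=z)$ must be
learned from the few graded items near $z$. A vector $S$ of judge scores and
similar signals is usually available for the ungraded items too.
\citet{zhang2026} exploit it in \method{} (Local Augmented Control-Variate
Evaluation), which corrects the local average of $Y$ by the discrepancy between
the labeled and full-pool local averages of $S$. Their main result, Theorem~4,
gives the limit law of this estimator and its efficiency gain.

\paragraph{Running example: one difficulty level.}
Suppose a fifth of a mathematics benchmark is graded, and the signals linearly
explain half of the variance of correctness at difficulty $z$. The theorem
gives a gain of $1/(1-\tfrac45\cdot\tfrac12)=5/3$. A proof has three things to
deal with: the amount of data near $z$ is random, the graded items enter both
averages of $S$, and the correction coefficient is fitted on the labels it
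corrects.

The original proof handles these one at a time, and uses a second argument when
$Z$ is discrete. This paper handles them together. We summarize a block of items
by its total weight and its centered weighted sum, and find the joint limit of
this pair from the characteristic function of one item. \method{} is an explicit
function of its coefficient and two independent such pairs, so the theorem
follows by substitution. Specifically, we prove a limit law for one block
(Proposition~\ref{prop:block}); deduce the gain theorem for both kinds of
profile (Theorem~\ref{thm:gain}); and record, as by-products, adaptivity,
oracle optimality, the realized-pool gain (Corollary~\ref{cor:more}), and
consistency of the ridge coefficient (Proposition~\ref{prop:ridge}). The whole
proof of the theorem is in Appendices~\ref{app:lemmas} and~\ref{app:main}.

\section{Related Work}

\paragraph{Double sampling and control variates.}
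Without localization, \method{} has the form of the regression estimator in
double sampling, for which the variance factor $1-(1-\pi)R^2$ is classical
\citep{cochran1977,tamhane1978}. \citet{chen2000} apply the same correction to
regression parameters. In that setting, \citet{kremers2021} notes that
calculations are easier if the full sample is replaced by the complement of the
validation sample, because the two parts are independent. We use this split,
applied to unnormalized sums so that the complement may be small or empty.

\paragraph{Local smoothing and prediction-powered inference.}
Kernel regression with surrogate responses and a validation sample was studied
by \citet{wang2006} and \citet{jiang2011}. Prediction-powered inference
\citep{angelopoulos2023} has been localized with local polynomials
\citep{gu2024} and with RKHS weights \citep{sui2026}. We use no result from
these papers. Our two analytic ingredients are old: the kernel moment
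calculation is a form of Bochner's lemma \citep{parzen1962}, and the
characteristic-function expansion is the one in the textbook proof of the
central limit theorem \citep[Sections~26--27]{billingsley1995}. Our contribution
is the reduction of the gain theorem to these two steps.

\paragraph{Proof structure side by side.}
The only earlier proof of the theorem that we know is that of
\citet{zhang2026}. From it we keep the centering at the kernel-weighted
population mean and the reduction to a fixed labeled set. That proof also uses
the independence of labeled and unlabeled items, after linearizing.
Table~\ref{tab:compare} shows what is saved by not linearizing.

\begin{table}[ht]
\centering\small
\caption{The two proofs. Numbered results in the middle column are those of
\citet{zhang2026}.}
\label{tab:compare}
\begin{tabular}{p{0.2\textwidth}p{0.42\textwidth}p{0.27\textwidth}}
\toprule
Issue & Original proof & This proof\\
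\midrule
Normality & Cram\'er--Wold device and Lyapunov's theorem for a two-block array
  & Taylor expansion for one item\\
Random denominators & Two ratio linearizations with remainders
  & Exact identity \eqref{eq:identity}\\
Nested samples & Covariance expansion over $L\times T$
  & No cross term\\
Fitted coefficient & Oracle limit (Theorem~3), then a comparison using a cited
  kernel rate (Theorem~2) & A variable in \eqref{eq:identity}\\
Group profiles & Conditioning on counts, finite-population variance
  (Theorem~1), a second limit theorem & Same proof, indicator weights\\
Singular covariance & Range and minimization lemma (Lemma~1)
  & $A^\dagger AA^\dagger=A^\dagger$\\
\bottomrule
\end{tabular}
\end{table}

\section{\method{}: A Function of Two Block Sums}
\label{sec:method}

\subsection{Setup and local weights}

The items $(Z_i,Y_i,S_i)$, $i\in T=\{1,\dots,M\}$, are i.i.d.\ copies of
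$(Z,Y,S)$, with $S\in\mathbb R^d$ and $Y$ bounded. (In \citet{zhang2026}, $Y$ is
binary.) The labeled set $L$ is a uniformly random $n$-subset of $T$,
independent of the items, and $U=T\setminus L$. Put $X=(Y,S^\top)^\top$, fix a
profile value $z$, and write
\[
\mu=\E(X\mid Z=z),\qquad
\Sigma=\Var(X\mid Z=z)=
\begin{pmatrix}\sigma_Y^2&\Sigma_{SY}^\top\\ \Sigma_{SY}&\Sigma_{SS}\end{pmatrix}.
\]
With $\dagger$ the Moore--Penrose inverse, let
$\beta^\star=\Sigma_{SS}^\dagger\Sigma_{SY}$ and, if $\sigma_Y^2>0$, let
$R^2(z)=\Sigma_{SY}^\top\Sigma_{SS}^\dagger\Sigma_{SY}/\sigma_Y^2$.

Each kind of profile has a weight $W$, a local mass $a$, and a constant
$\kappa$:
\[
\begin{array}{llll}
\text{continuous $Z\in\mathbb R^q$ with density $f_Z$:}
 & W=K\{(Z-z)/h\}, & a=h^qf_Z(z), & \kappa=R(K)=\int K^2;\\[3pt]
\text{discrete group $z=g$:}
 & W=\mathbf 1(Z=g), & a=p_g=\mathbb P(Z=g), & \kappa=1.
\end{array}
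\]
Here $K$ is a kernel and $h$ a bandwidth. The local sample size is $N=na$. For
$A\subseteq T$ define
\[
\bar X_A=(\bar Y_A,\bar S_A^\top)^\top
 =\frac{\sum_{i\in A}W_iX_i}{\sum_{i\in A}W_i},
\qquad
\mu_n=\frac{\E(WX)}{\E W}.
\]
The first coordinate of $\mu_n$ is
$\theta_n=\E\{W\theta(Z)\}/\E W=\theta(z)+B_h(z)$, where $B_h(z)$ is the
smoothing bias exactly as defined by \citet{zhang2026}. For a group it is zero.
A local average with zero total weight may be given any value.

\subsection{The estimator and its coefficient}

For $b\in\mathbb R^d$, let
\[
\widehat\theta(b)=\bar Y_L-b^\top(\bar S_L-\bar S_T).
\]
The naive smoother is $\widehat\theta(0)$. \method{} is
$\widehat\theta(\widehat\beta)$ with
$\widehat\beta=(\widehat\Sigma_{SS}+\lambda I)^{-1}\widehat\Sigma_{SY}$ and
$\lambda>0$. Here $\widehat\Sigma_{SS}$ is the locally weighted covariance
matrix of $S$ over $T$, and $\widehat\Sigma_{SY}$ is the locally weighted
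covariance of $S$ and $Y$ over $L$. For a continuous profile, both use a fitting
bandwidth $h'$ that may differ from $h$.

\subsection{Block-sum principle}

Summarize a block $A\subseteq T$ by the pair
\[
D_A=\frac1N\sum_{i\in A}W_i,
\qquad
G_A=\frac1{\sqrt N}\sum_{i\in A}W_i(X_i-\mu_n).
\]
These pairs add over disjoint blocks, and $\sqrt N(\bar X_A-\mu_n)=G_A/D_A$ when
$D_A>0$. Let superscripts $Y$ and $S$ select coordinates. The centering cancels
in $\bar S_L-\bar S_T$, so on the event $D_L>0$ we have, for all $b$ at once,
\begin{equation}
\label{eq:identity}
\sqrt N\{\widehat\theta(b)-\theta_n\}
=\frac{G_L^Y}{D_L}
-b^\top\left\{\frac{G_L^S}{D_L}-\frac{G_L^S+G_U^S}{D_L+D_U}\right\}.
\end{equation}
It is therefore enough to find the limit of $(D_A,G_A)$ for one block.

\section{Theory}
\label{sec:theory}

We state the results here and prove them in the appendices. Limits are taken as
$n\to\infty$, and $\rightsquigarrow$ denotes convergence in distribution. Normal
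laws may be degenerate. The assumptions are those of \citet{zhang2026}, except
that we do not need a symmetric kernel.

\begin{assumption}[Local regularity]
\label{ass:reg}
For a continuous profile, $f_Z$ and the conditional first and second moments of
$X$ given $Z$ are continuous at $z$, and $f_Z(z)>0$. The kernel is a bounded
probability density, $h\to0$, and $nh^q\to\infty$. With $\rho=1+\|S\|$, there is
$\delta>0$ such that either
(i) $K$ has compact support and $\E(\rho^{2+\delta}\mid Z=v)$ is bounded for $v$
near $z$, or
(ii) $f_Z(v)\E(\rho^{2+\delta}\mid Z=v)$ is bounded over all $v$.
For a group, we require only $p_g>0$ and $\E(\rho^2\mid Z=g)<\infty$.
\end{assumption}

\begin{assumption}[Labeled fraction and coefficient]
\label{ass:nuis}
(a) $n/M\to\pi_0\in(0,1]$. (b) $\widehat\beta\pto\beta^\star$.
\end{assumption}

\begin{proposition}[Limit of one block]
\label{prop:block}
Under Assumption~\ref{ass:reg}, if $A\subseteq T$ is nonrandom and
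$|A|/n\to r\in[0,\infty)$, then $(D_A,G_A)\rightsquigarrow(r,G)$ with
$G\sim\mathcal N(0,r\kappa\Sigma)$.
\end{proposition}

Substituting this limit into \eqref{eq:identity} gives the main theorem.

\begin{theorem}[Local efficiency gain]
\label{thm:gain}
Let Assumptions~\ref{ass:reg} and~\ref{ass:nuis}(a) hold, and let $\widehat b$
be any random vector converging in probability to a constant $b$. Then
\begin{equation}
\label{eq:clt}
\sqrt N\{\widehat\theta(\widehat b)-\theta(z)-B_h(z)\}
\rightsquigarrow\mathcal N\bigl(0,\kappa\mathcal V(b)\bigr),
\qquad
\mathcal V(b)=\sigma_Y^2+(1-\pi_0)(b^\top\Sigma_{SS}b-2b^\top\Sigma_{SY}).
\end{equation}
In particular, if also Assumption~\ref{ass:nuis}(b) holds and $\sigma_Y^2>0$,
the limiting variance is $\kappa\sigma_Y^2\{1-(1-\pi_0)R^2(z)\}$ for \method{}
and $\kappa\sigma_Y^2$ for the naive smoother. The efficiency gain is thus
\[
\operatorname{Gain}(z)=\frac1{1-(1-\pi_0)R^2(z)}.
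\]
\end{theorem}

The choice $(N,\kappa)=(nh^qf_Z(z),R(K))$ gives the continuous part of Theorem~4
of \citet{zhang2026}, and $(N,\kappa)=(np_g,1)$ gives the discrete part. The
condition $\sigma_Y^2>0$ serves only to define $R^2(z)$ and the gain. A constant
$\widehat b$ gives the limit law in their Theorem~3. Since $Y$ need only be
bounded, it may be a difference of two correctness indicators, which gives the
paired-gap part of their Theorem~5.

The two remaining statements play no part in the proof of
Theorem~\ref{thm:gain}.

\begin{corollary}[Adaptivity, optimality, and the realized pool]
\label{cor:more}
Under the hypotheses of \eqref{eq:clt}:
\begin{enumerate}
\item[(i)] $\sqrt N\{\widehat\theta(\widehat b)-\widehat\theta(b)\}\pto0$.
\item[(ii)] If $\pi_0<1$, then $b$ minimizes $\mathcal V$ if and only if
$\Sigma_{SS}b=\Sigma_{SY}$, and $\beta^\star$ is a minimizer.
\item[(iii)] $\sqrt N\{\widehat\theta(\widehat b)-\bar Y_T\}\rightsquigarrow
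\mathcal N\bigl(0,\kappa(1-\pi_0)\Var(Y-b^\top S\mid Z=z)\bigr)$.
\end{enumerate}
\end{corollary}

\paragraph{Two targets, two gains.}
Parts (i) and (ii) are due to \citet{zhang2026}. Part (iii) concerns $\bar Y_T$,
the value that grading the whole pool would produce. Comparing $b=\beta^\star$
with $b=0$ shows that the gain for this target is $1/\{1-R^2(z)\}$ when
$\pi_0<1$ and $R^2(z)<1$. They derive a ratio of this form for groups with an
oracle coefficient. Part (iii) is an asymptotic counterpart that allows
continuous profiles and a fitted coefficient.

Finally, we verify the sufficient condition for Assumption~\ref{ass:nuis}(b)
that they state without proof.

\begin{proposition}[Consistency of the ridge coefficient]
\label{prop:ridge}
Let Assumption~\ref{ass:reg} hold, with $h'$ in place of $h$ for a continuous
profile. If $\lambda\to0$ and $\Sigma_{SS}$ is nonsingular, then
$\widehat\beta\pto\beta^\star$.
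\end{proposition}

\section{Conclusion}

The gain theorem rests on one limit and one identity. The limit concerns a sum
of i.i.d.\ vectors and involves neither the labeling design nor the coefficient.
Both enter only through \eqref{eq:identity}. The kind of profile matters only in
the moment calculation of Lemma~\ref{lem:moments}.

\paragraph{Limitations.}
Like the original, the theorem is pointwise in $z$, keeps $q$ and $d$ fixed, and
gives no rate of convergence. Corollary~\ref{cor:more}(iii) refers to the joint
law of the pool and the labels; we do not claim it conditionally on the pool. We
do not revisit the exact finite-sample formulas or the deployment-weighted
scores of \citet{zhang2026}.

\begin{thebibliography}{99}

\bibitem[Angelopoulos et~al.(2023)]{angelopoulos2023}
A.~N. Angelopoulos, S.~Bates, C.~Fannjiang, M.~I. Jordan, and T.~Zrnic.
Prediction-powered inference. \emph{Science}, 382:669--674, 2023.

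\bibitem[Billingsley(1995)]{billingsley1995}
P.~Billingsley. \emph{Probability and Measure}. Wiley, third edition, 1995.

\bibitem[Chen and Chen(2000)]{chen2000}
Y.-H. Chen and H.~Chen. A unified approach to regression analysis under
double-sampling designs. \emph{Journal of the Royal Statistical Society,
Series B}, 62:449--460, 2000.

\bibitem[Cochran(1977)]{cochran1977}
W.~G. Cochran. \emph{Sampling Techniques}. Wiley, third edition, 1977.

\bibitem[Gu and Xia(2024)]{gu2024}
Y.~Gu and D.~Xia. Local prediction-powered inference. arXiv:2409.18321, 2024.

\bibitem[Jiang et~al.(2011)]{jiang2011}
X.~Jiang, J.~Jiang, and Y.~Liu. Nonparametric regression under double-sampling
designs. \emph{Journal of Systems Science and Complexity}, 24, 2011.

\bibitem[Kremers(2021)]{kremers2021}
W.~K. Kremers. A general, simple, robust method to account for measurement error
when analyzing data with an internal validation subsample. arXiv:2106.14063,
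2021.

\bibitem[Parzen(1962)]{parzen1962}
E.~Parzen. On estimation of a probability density function and mode.
\emph{Annals of Mathematical Statistics}, 33:1065--1076, 1962.

\bibitem[Sui et~al.(2026)]{sui2026}
Y.~Sui, J.~Zhou, H.~Zhou, and X.~Dai. Prediction-powered conditional inference.
arXiv:2603.05575, 2026.

\bibitem[Tamhane(1978)]{tamhane1978}
A.~C. Tamhane. Inference based on regression estimator in double sampling.
\emph{Biometrika}, 65:419--427, 1978.

\bibitem[van~der Vaart(1998)]{vaart1998}
A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press,
1998.

\bibitem[Wang(2006)]{wang2006}
Q.~Wang. Nonparametric regression function estimation with surrogate data and
validation sampling. \emph{Journal of Multivariate Analysis}, 97, 2006.

\bibitem[Zhang et~al.(2026)]{zhang2026}
Z.~Zhang, L.~Lyu, Y.~Kang, and D.~Zhou. Conditional evaluation of language
models with cheap auxiliary signals. arXiv:2608.16210, 2026.

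\end{thebibliography}

\appendix

\section{Technical Lemma}
\label{app:lemmas}

Besides dominated convergence and Taylor's formula, we use two textbook facts
\citep[Chapter~2]{vaart1998}. \emph{L\'evy's theorem:} $V_n\rightsquigarrow V$
if and only if the characteristic functions of $V_n$ converge pointwise to that
of $V$. \emph{Continuous mapping:} if $V_n\rightsquigarrow V$,
$\widehat b\pto b$ for a constant $b$, and a measurable map $F$ is almost surely
continuous at $(V,b)$, then $F(V_n,\widehat b)\rightsquigarrow F(V,b)$.
Throughout, $n$ is large and $C$ denotes constants that do not depend on $n$.

\begin{lemma}
\label{lem:moments}
Under Assumption~\ref{ass:reg}, for every polynomial $P$ of degree at most two,
\[
a^{-1}\E\{WP(X)\}\to\E\{P(X)\mid Z=z\},
\qquad
a^{-1}\E\{W^2P(X)\}\to\kappa\,\E\{P(X)\mid Z=z\}.
\]
Moreover, $\tau_n:=a^{-1}\E\{W\rho^2\min(1,\rho/\sqrt N)\}\to0$.
\end{lemma}

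\begin{proof}
In both cases $N\to\infty$. For a group, the first two limits are equalities and
the third is dominated convergence. For a continuous profile and $j=1,2$,
\[
a^{-1}\E\{W^jP(X)\}
=\int_{\{K>0\}}K(u)^j\,\frac{f_Z(z+hu)}{f_Z(z)}\,\E\{P(X)\mid Z=z+hu\}\,du.
\]
Either of (i) and (ii) gives $f_Z(z+hu)\E(\rho^{2+\delta}\mid Z=z+hu)\le C$ on
$\{K>0\}$. As $|P(X)|\le C\rho^2$ and $\rho\ge1$, the integrand is dominated by
$CK(u)$. By continuity at $z$ it tends to $K(u)^j\E\{P(X)\mid Z=z\}$, which
proves the first two limits. We may take $\delta\le1$. Then
$\min(1,y)\le y^\delta$ for $y\ge0$, and the same substitution gives
$\tau_n\le CN^{-\delta/2}$.
\end{proof}

\section{Proofs for Section~\ref{sec:theory}: The Gain Theorem}
\label{app:main}

\subsection{Proof of Proposition~\ref{prop:block}}

Fix $s\in\mathbb R$ and $t\in\mathbb R^{1+d}$. Then $sD_A+t^\top G_A$ is a sum
of $|A|$ independent copies of
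\[
\xi=\frac{W\ell_n(X)}{\sqrt N},
\qquad
\ell_n(X)=\frac{s}{\sqrt N}+t^\top(X-\mu_n).
\]
Lemma~\ref{lem:moments} gives $\mu_n\to\mu$, so the coefficients of the affine
function $\ell_n$ converge to those of $t^\top(X-\mu)$. In particular
$|\ell_n(X)|\le C\rho$. Since $\E\{W(X-\mu_n)\}=0$ and $W$ is bounded, the three
parts of the lemma give, in order,
\[
n\E\xi=\frac{s\,\E W}{a}\to s,
\qquad
n\E\xi^2=\frac{\E\{W^2\ell_n(X)^2\}}{a}\to\kappa\,t^\top\Sigma t,
\qquad
n\E\min(\xi^2,|\xi|^3)\le C\tau_n\to0.
\]
Taylor's bound $|e^{\im x}-1-\im x+x^2/2|\le\min(x^2,|x|^3)$ now yields
\[
\bigl(\E e^{\im\xi}\bigr)^{|A|}
=\left(1+\frac{\im s-\kappa\,t^\top\Sigma t/2+o(1)}{n}\right)^{|A|}
\longrightarrow
\exp\bigl(\im rs-r\kappa\,t^\top\Sigma t/2\bigr).
\]
The limit is the characteristic function of $(r,G)$, and L\'evy's theorem
applies. \qed

\subsection{Proof of Theorem~\ref{thm:gain}}

The joint law of $(D_L,G_L)$ and $(D_U,G_U)$ is the same for every value of $L$,
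so we may compute it with $L=\{1,\dots,n\}$. The two pairs are independent, and
$|U|/n\to r=(1-\pi_0)/\pi_0$. By Proposition~\ref{prop:block},
\begin{equation}
\label{eq:joint}
(D_L,G_L,D_U,G_U)\rightsquigarrow(1,G,r,H),
\end{equation}
where $G\sim\mathcal N(0,\kappa\Sigma)$ and $H\sim\mathcal N(0,r\kappa\Sigma)$
are independent. The denominators in \eqref{eq:identity} tend to $1$ and
$1+r=1/\pi_0$. Hence $\mathbb P(D_L>0)\to1$, and continuous mapping gives
\[
\sqrt N\{\widehat\theta(\widehat b)-\theta_n\}
\rightsquigarrow
G^Y-(1-\pi_0)\,b^\top G^S+\pi_0\,b^\top H^S.
\]
This limit is centered normal with variance
\[
\kappa\left[\sigma_Y^2-2(1-\pi_0)b^\top\Sigma_{SY}
+\{(1-\pi_0)^2+\pi_0^2r\}\,b^\top\Sigma_{SS}b\right]
=\kappa\mathcal V(b),
\]
which proves \eqref{eq:clt}. For the naive smoother,
$\mathcal V(0)=\sigma_Y^2$. For \method{}, the identity
$\Sigma_{SS}^\dagger\Sigma_{SS}\Sigma_{SS}^\dagger=\Sigma_{SS}^\dagger$ gives
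$\beta^{\star\top}\Sigma_{SS}\beta^\star=\beta^{\star\top}\Sigma_{SY}
=\sigma_Y^2R^2(z)$, so
$\mathcal V(\beta^\star)=\sigma_Y^2\{1-(1-\pi_0)R^2(z)\}$. \qed

\section{Proofs for Section~\ref{sec:theory}: The By-products}

\subsection{Proof of Corollary~\ref{cor:more}}

By \eqref{eq:joint} and continuous mapping,
\[
\sqrt N(\bar X_L-\bar X_T)\rightsquigarrow(1-\pi_0)G-\pi_0H
\sim\mathcal N\bigl(0,(1-\pi_0)\kappa\Sigma\bigr).
\]
Multiplying on the left by $(0,(b-\widehat b)^\top)$ gives (i), and multiplying
by $(1,-\widehat b^\top)$ gives (iii).

For (ii) we use the usual least-squares argument, as do \citet{zhang2026}. If
$\Sigma_{SS}v=0$, then $v^\top\Sigma_{SY}=0$ by Cauchy--Schwarz. So
$\Sigma_{SY}$ lies in the range of $\Sigma_{SS}$, and
$\Sigma_{SS}\beta^\star=\Sigma_{SY}$. It follows that
$\mathcal V(b)-\mathcal V(\beta^\star)
=(1-\pi_0)(b-\beta^\star)^\top\Sigma_{SS}(b-\beta^\star)$. This is nonnegative,
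and it vanishes exactly when $\Sigma_{SS}b=\Sigma_{SY}$. \qed

\subsection{Proof of Proposition~\ref{prop:ridge}}

Define $W$, $a$, and $N$ from the fitting weights. Fix $s\in\mathbb R$ and a
polynomial $P$ of degree at most two, and put $\xi=sWP(X)/N$. Since
$|P(X)|\le C\rho^2$ and $\min(1,\rho^2/N)\le\min(1,\rho/\sqrt N)$,
\[
n\E|e^{\im\xi}-1-\im\xi|\le2n\E\min(|\xi|,\xi^2)\le C\tau_n\to0.
\]
By Lemma~\ref{lem:moments},
$(\E e^{\im\xi})^n\to\exp[\im s\E\{P(X)\mid Z=z\}]$. Therefore
$N^{-1}\sum_{i\in L}W_iP(X_i)\pto\E\{P(X)\mid Z=z\}$. Dividing by the case $P=1$
shows that all weighted first and second moments over $L$ are consistent. The
same holds over $T$, with $M$ in place of $n$. Hence
$\widehat\Sigma_{SY}\pto\Sigma_{SY}$ and
$\widehat\Sigma_{SS}+\lambda I\pto\Sigma_{SS}$, and matrix inversion is
continuous at $\Sigma_{SS}$. \qed

\end{document}
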